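\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage[round]{natbib}
\usepackage{tikz}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{times}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Tag}{\mathsf{Tag}}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\Eval}{\mathsf{Eval}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\title{When does a witness give a learner?\\ Effective VC dimension in polynomial time.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
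A witness of VC dimension receives $k+1$ points and names a labeling of them that a given hypothesis class misses. Delle Rose, Kozachinskiy, Rojas and Steifer (COLT 2023) proved that a class has a computable PAC learner exactly when it has a computable witness. We determine how far this characterization survives in polynomial time, on $n$-bit points. First, a polynomial-time witness with $k=O(\log n)$ gives a polynomial-time learner, and this bound is sharp: under LWE and exponential DDH, for every $k=\omega(\log n)$ some class has such a witness and cannot be learned even weakly. LWE alone gives $k=n^{\gamma}$ for every $\gamma>0$. Second, every counterexample, with any polynomial $k$, yields auxiliary-input one-way functions. Third, generic cryptography does not yield a counterexample: relative to an oracle, trapdoor permutations exist and the characterization holds for all polynomial $k$.
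\end{abstract}

\section{Introduction}

The VC dimension tells us whether a hypothesis class can be learned from few examples \citep{vc71,behw89}. It says nothing about whether an algorithm can do the learning. Computable PAC (CPAC) learning, introduced by \citet{agarwal20}, asks what must be added when the learner is a Turing machine. The answer is that the bound on the dimension must itself be effective. There has to be an algorithm, called a \emph{witness}, that takes any $k+1$ points and outputs a labeling that no hypothesis realizes. \citet{sterkenburg22} proved that this is necessary, and \citet{dkrs23} proved that it is sufficient.

Since \citet{valiant84}, however, the learners of real interest have been the efficient ones. Witnesses offer a natural candidate for a fundamental theorem of efficient learning: a class should be learnable in polynomial time exactly when it has a polynomial-time witness. This condition is deterministic and mentions neither distributions nor errors. It also has a meaning in complexity theory. A witness is an explicit lower bound against the class on every large enough set of inputs, so the candidate theorem says that all such lower bounds lead to learning algorithms. Natural proofs are known to lead to learning algorithms \citep{cikk16}, but a natural proof recognizes a large fraction of the hard labelings, while a witness produces just one.

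\paragraph{\textbf{Main results.}}
Passing from a learner to a witness takes only derandomization. We study the opposite direction. Our first result locates the exact point where it stops being true. On $n$-bit points, a polynomial-time witness gives a learner that runs in time $2^{O(k)}\poly(n,1/\varepsilon)$, which is polynomial for $k=O(\log n)$. For every $k=\omega(\log n)$ we construct, under cryptographic assumptions, a class that has a polynomial-time witness and cannot be learned even weakly with membership queries. The reason is that every small circuit has a witness that is correct on all tuples and yet reveals nothing about the circuit to an efficient observer.

Our second result shows that cryptography is the only obstacle. From each witness we build an explicit family of functions such that any algorithm inverting them gives a distribution-free learner. So, without auxiliary-input one-way functions, every polynomial-time witness gives an efficient learner.

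Our third result shows that the obstacle is not generic. One-way functions already make circuits hard to learn. Nevertheless, there is an oracle relative to which even trapdoor permutations exist and polynomial-time witnesses characterize efficient learning exactly.

\paragraph{\textbf{Organization of the paper.}} Section \ref{sec:prel} collects the background from learning theory and cryptography. Section \ref{sec:results} defines efficient witnesses, discusses earlier work and states our results. Each remaining section contains one proof.

\section{Preliminaries}
\label{sec:prel}

\subsection{Notation}
We write $[m]=\{1,\ldots,m\}$, and $\|x\|$ for the distance from a real $x$ to the nearest integer. A \emph{hypothesis class} is a sequence $\cH=(\cH_n)$, where $\cH_n$ is a nonempty set of functions $\bits^n\to\bits$. A \emph{sample} is a sequence of pairs $(x_i,y_i)\in\bits^n\times\bits$. It is \emph{realizable} if some $h\in\cH_n$ has $h(x_i)=y_i$ for all $i$. A function is \emph{negligible} if it is eventually below every inverse polynomial. Two sequences of distributions are \emph{indistinguishable} if polynomial-size circuits have only negligible advantage in telling them apart.

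\subsection{Efficient PAC learning}

\begin{definition}
A randomized algorithm \textbf{learns} $\cH$ with $m(n,\varepsilon)$ examples if the following holds for all $n$, $\varepsilon$, $h\in\cH_n$ and all distributions $D$ on $\bits^n$. Given $n$, $\varepsilon$ and $m(n,\varepsilon)$ independent examples $(x,h(x))$ with $x\sim D$, it outputs, with probability at least $1-\varepsilon$, a circuit $g$ whose error $\Pr_{x\sim D}[g(x)\ne h(x)]$ is at most $\varepsilon$. The class is \textbf{efficiently learnable} if some such algorithm, including the computation of $m$, runs in time $\poly(n,1/\varepsilon)$.
\end{definition}

In the \emph{agnostic} variant the examples come from an arbitrary distribution on $\bits^n\times\bits$, and the error of $g$ may exceed the least error in $\cH_n$ by at most $\varepsilon$. Learners are clocked, so they output some circuit on every sample. Relative to an oracle, circuits may have oracle gates.

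We use two classical facts. The first is the lemma of \citet{sauer72}: if $M\ge r$ and a set of labelings of at most $M$ points shatters no $r$ of them, then it has at most $(eM/r)^r$ elements. The second is boosting, which holds relative to every oracle.

\begin{theorem}[\citealp{schapire90,freund95}]
\label{thm:boost}
Suppose that an algorithm uses $m$ examples and time $T$ and, for all $D$ and $h\in\cH_n$, outputs with probability at least $1/2$ a circuit of error at most $1/2-\gamma$. Then $\cH$ can be learned with $m\cdot\poly(1/\gamma,1/\varepsilon)$ examples in time $\poly(n,T,1/\gamma,1/\varepsilon)$.
\end{theorem}

A \emph{refuter} for $\cH$ is a randomized algorithm that receives a sample of size $m=m(n)$ and may \emph{reject} it. It must reject each realizable sample with probability at most $1/3$. For all points $x_1,\ldots,x_m$, it must reject with probability at least $2/3$ when the labels are independent uniform bits.

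\begin{theorem}[\citealp{vadhan17}]
\label{thm:refute}
If $\cH$ has a polynomial-time refuter with $m(n)\le\poly(n)$, then $\cH$ is efficiently learnable. This holds relative to every oracle.
\end{theorem}

We recall the argument, so that the last claim can be checked. Let $p_i$ be the probability of rejection when the points are drawn from $D$, the first $i$ labels are given by $h$, and the others are random. To predict $h(x)$, choose $i\in[m]$ and a bit $b$ at random, and put $(x,b)$ in position $i$ of such a sample. Answer $1-b$ if the refuter rejects, and $b$ otherwise. The answer is correct with probability $1/2+\E_i[p_{i-1}-p_i]\ge 1/2+1/(3m)$. Now draw $O(m)$ such predictors, keep the best one on fresh examples, and apply Theorem \ref{thm:boost}.

\subsection{Cryptographic assumptions}

We say that \emph{auxiliary-input one-way functions do not exist} \citep{ow93} if there is a randomized polynomial-time algorithm that, for every multi-output circuit $C$, given $C$ and $C(u)$ for a uniform $u$, finds a preimage of $C(u)$ with probability at least $0.9$. By the usual amplification, the constant does not matter.

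The \emph{learning with errors} (LWE) assumption \citep{regev09} is the following, for every polynomially bounded modulus $Q=Q(\lambda)$. Let $t\in\Z_Q^\lambda$ be uniform, and let $A$ be a uniform matrix over $\Z_Q$ with $\lambda$ rows and polynomially many columns. Let $\eta$ have independent entries from the discrete Gaussian of width $2\sqrt\lambda$, truncated to $[-\lambda,\lambda]$. Then $(A,tA+\eta)$ is indistinguishable from uniform.

The \emph{exponential decisional Diffie--Hellman} (DDH) assumption says that one can generate, in time $\poly(\lambda)$, a group $\langle g\rangle$ of prime order $p\in(2^{\lambda-1},2^\lambda]$, with unique encodings and polynomial-time operations, such that the following holds for some $\delta>0$ and all large $\lambda$. Circuits of size $2^{\delta\lambda}$ distinguish $(g^a,g^b,g^{ab})$ from $(g^a,g^b,g^c)$, for uniform $a,b,c$, with advantage at most $2^{-\delta\lambda}$. This is conjectured for elliptic curves and is used, for example, by \citet{zhandry16}.

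Let $\cF_\nu$ be the set of functions $\bits^\nu\to\bits$ given by circuits with a $\nu$-bit description (unused inputs need not be mentioned in it). LWE implies the existence of pseudorandom functions \citep{ggm86,hill99}. It also gives leveled homomorphic encryption, in which decryption is the rounding of an inner product. We state it for ciphertexts written in binary, with the inner product divided by the modulus.

\begin{theorem}[\citealp{gsw13,bv14}]
\label{thm:fhe}
Assume LWE. There are polynomial-time algorithms $\Enc$ (randomized) and $\Eval$ (deterministic), and a polynomially bounded $\ell=\ell(\nu)$, with the following properties. Given $f\in\cF_\nu$, the algorithm $\Enc$ outputs a string $\pi$ and a rational vector $\sigma\in[0,1)^\ell$. For all $z\in\bits^\nu$ we have $\Eval(\pi,z)\in\bits^\ell$ and
\[\big\|\langle\sigma,\Eval(\pi,z)\rangle-f(z)/2\big\|\le 1/16.\]
For any two sequences $f_\nu,f'_\nu\in\cF_\nu$, the corresponding strings $\pi$ are indistinguishable.
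\end{theorem}

Here $\pi$ consists of the public key and an encryption of the description of $f$, and $\Eval$ runs a universal circuit under the encryption.

\section{Efficient witnesses: previous results and our contribution}
\label{sec:results}

We order $\bits^n$ lexicographically. Throughout, $k=k(n)$ is polynomially bounded and computable in time $\poly(n)$.

\begin{definition}
A \textbf{$k$-witness} for $\cH$ is a map $w$ that assigns to all $x_1<\cdots<x_{k+1}$ in $\bits^n$ a string in $\bits^{k+1}$ such that
\[w(x_1,\ldots,x_{k+1})\ne\big(h(x_1),\ldots,h(x_{k+1})\big)\quad\text{for all }h\in\cH_n.\]
It is \textbf{efficient} if a deterministic algorithm computes it in time $\poly(n)$. We say that $\cH$ has an efficient witness if it has an efficient $k$-witness for some $k$.
\end{definition}

With the domain $\mathbb{N}$, a constant $k$, and computability in place of efficiency, the least such $k$ is the \emph{effective VC dimension}. Our starting point is the following characterization.

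\begin{theorem}[\citealp{dkrs23}; necessity by \citealp{sterkenburg22}]
\label{thm:source}
A class of functions $\mathbb{N}\to\bits$ is CPAC learnable if and only if its effective VC dimension is finite.
\end{theorem}

The learner in that proof searches through labelings of all numbers below the largest sample point. This takes time at least exponential in the length of the points, even for $k=1$. We therefore ask:
\begin{center}\emph{is every class with an efficient witness efficiently learnable?}\end{center}

Witnesses have appeared under other names. When each $\cH_n$ is a single function, an efficient witness is a \emph{membership comparator} \citep{ogihara95}, and for constant $k$ it forces that function to have polynomial-size circuits \citep{abg03}. For circuit classes, computing a witness is the problem of constructing \emph{hard partial truth tables} \citep{chlr23}, a special case of range avoidance \citep{kkmp21}. The closest earlier result is due to \citet{lrz26}. They show that an algorithm for the average-case version of this problem, even a nondeterministic one, yields a \emph{nondeterministic} form of agnostic learning. Our question is whether one obtains an actual learner. Known gaps between VC dimension and efficient sample complexity \citep{bkst25} do not answer it, since they concern the ordinary dimension.

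\subsection{Statements of our results.}

We begin with the easy direction. It is Sterkenburg's argument, with exhaustive search replaced by conditional expectations. We write $\mathsf{prBPP}=\mathsf{prP}$ for the hypothesis that the acceptance probability of a circuit can be estimated to within $\varepsilon$ deterministically, in time polynomial in its size and $1/\varepsilon$.

\begin{proposition}
\label{prop:easy}
Suppose that $\cH$ is efficiently learnable with $m=m(n)\ge1$ examples for $\varepsilon=1/16$. Then $\cH$ has a $(2m-1)$-witness computed by polynomial-size circuits. If $\mathsf{prBPP}=\mathsf{prP}$, it has an efficient $(2m-1)$-witness.
\end{proposition}
\begin{proof}
Section \ref{sec:easy}.
\end{proof}

The converse holds unconditionally up to logarithmic dimension.

\begin{theorem}
\label{thm:log}
A class with an efficient $k$-witness can be learned with $(k+1)\poly(1/\varepsilon)$ examples in time $2^{O(k)}\poly(n,1/\varepsilon)$. In particular, it is efficiently learnable if $k=O(\log n)$. If $k$ is bounded, it is also agnostically learnable in polynomial time.
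\end{theorem}
\begin{proof}
Section \ref{sec:log}.
\end{proof}

The proof treats the labelings that avoid the witness as a partial concept class in the sense of \citet{ahhm21}. Our main separation shows that the logarithm cannot be improved at all.

\begin{theorem}
\label{thm:sep}
In each of the following cases there is a class that has an efficient $k$-witness and is not efficiently learnable:
\begin{itemize}
\item (a) LWE holds and $k=\lceil n^\gamma\rceil$ for a rational $\gamma>0$;
\item (b) LWE and exponential DDH hold, and $k$ is any function with $k=\omega(\log n)$.
\end{itemize}
The class is decidable and consists of functions with polynomial-size circuits. No polynomial-time algorithm achieves expected error $1/2-1/\poly(n)$ for all of its targets and all distributions, even with membership queries.
\end{theorem}
\begin{proof}
Section \ref{sec:sep}.
\end{proof}

The key observation is that a witness which hides its hypothesis is a case of a primitive designed for the Fiat--Shamir transform, namely a \emph{somewhere statistically correlation-intractable hash function} \citep{cch19}. Given this, part (a) can also be derived from the construction of \citet{ps19}. Part (b) needs outputs of any superlogarithmic length. We give one argument for both parts. Its ingredients are trapdoor hashing \citep{dgimmo19}, the use of trapdoor hashing for correlation intractability \citep{bkm20}, the use of linear decryption to compress ciphertexts \citep{bdgm19}, and the distributed discrete logarithm of \citet{bgi16}.

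Next we show that no counterexample can avoid cryptography.

\begin{theorem}
\label{thm:owf}
If auxiliary-input one-way functions do not exist, then every class with an efficient witness is efficiently learnable.
\end{theorem}
\begin{proof}
Section \ref{sec:owf}.
\end{proof}

The witness matters here. Relative to an oracle, circuits can be hard to learn although auxiliary-input one-way functions do not exist \citep{xiao09}.

One may hope to close the gap between Theorems \ref{thm:sep} and \ref{thm:owf} by building a counterexample from any one-way function. Failing that, one might use trapdoor permutations, as \citet{kv94} do for hardness of learning. No relativizing argument can achieve either.

\begin{theorem}
\label{thm:oracle}
There is an oracle relative to which trapdoor permutations exist, and every hypothesis class is efficiently learnable if and only if it has an efficient witness.
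\end{theorem}
\begin{proof}
Section \ref{sec:oracle}.
\end{proof}

The proof first learns the frequent oracle queries, as in \citet{ir89} and \citet{bm09}. The remaining task is to detect a rare event among exponentially many runs of the witness, without finding it and on samples that may depend on the whole oracle. Black-box limits of a different kind for correlation intractability, on the number of calls to the underlying primitive, were proved by \citet{dm24}. Figure \ref{fig} summarizes our results.

\begin{figure}[h]
\begin{center}
\begin{tikzpicture}
\draw[rounded corners, fill=black!4] (-6,-1.2) rectangle (6,3.6);
\draw[rounded corners, fill=black!11] (-5.2,-0.8) rectangle (5.2,2.7);
\draw[rounded corners, fill=black!19] (-4.2,-0.4) rectangle (4.2,1.8);
\draw[rounded corners, fill=black!28] (-3.2,0) rectangle (3.2,0.9);
\node at (0,0.45) {efficient $O(\log n)$-witness};
\node at (0,1.35) {efficiently learnable};
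\node at (0,2.25) {efficient witness};
\node at (0,3.15) {polynomial VC dimension};
\end{tikzpicture}
\caption{Witnesses and learning in polynomial time. The middle inclusion assumes $\mathsf{prBPP}=\mathsf{prP}$. It is strict under LWE. It is an equality if auxiliary-input one-way functions do not exist, and also relative to the oracle of Theorem \ref{thm:oracle}.}
\label{fig}
\end{center}
\end{figure}

\begin{remark}
The class in Theorem \ref{thm:sep} is built for the purpose. We do not know whether an efficient witness for a standard class, such as DNF formulas, would give an efficient learner for it.
\end{remark}

\section{Proof of Proposition \ref{prop:easy}}
\label{sec:easy}
\begin{proof}
Fix $r=2m$ distinct points. For a labeling $y\in\bits^r$, let $\err(y)$ be the expected error of the learner, run with $\varepsilon=1/16$, under the uniform distribution on these points labeled by $y$. If $y$ is realizable, then $\err(y)\le1/8$. A test point is absent from the $m$ examples with probability at least $1/2$, so the average of $\err(y)$ over all $y$ is at least $1/4$.

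We fix the bits of $y$ one at a time. For each of the two extensions of the current prefix, we estimate the average of $\err$ over its completions to within $1/(40r)$. We keep the extension with the larger estimate. Each step lowers the true average by at most $1/(20r)$. The final labeling thus has $\err(y)\ge1/5$ and is not realizable.

The estimated quantities are acceptance probabilities of polynomial-size circuits, which proves the second claim. For the first, estimate them by sampling, so that the whole procedure fails with probability at most $2^{-rn-n}$. There are at most $2^{rn}$ tuples, so one choice of coins works for all of them.
\end{proof}

\section{Proof of Theorem \ref{thm:log}}
\label{sec:log}
\begin{proof}
Let $w$ be the witness and put $r=k+1$. A labeling of a sequence of points \emph{avoids} $w$ if it gives equal labels to equal points and differs from $w$ on every increasing $r$-tuple of these points. Realizable labelings avoid $w$. The labelings that avoid $w$ shatter no $r$ points, so a sequence of length $M\ge r$ has at most $(eM/r)^r$ of them.

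Let $m=Kr$ for a large constant $K$. Draw $2m-1$ examples and a uniform index $i\in\{m+1,\ldots,2m\}$. The hypothesis, on input $x$, inserts $x$ at position $i$ to get a sequence $x_1,\ldots,x_{2m}$. It finds the first $y\in\bits^{2m}$ that avoids $w$ and agrees with the given labels on $x_1,\ldots,x_m$, and it outputs $y_i$ (or $0$ if there is no such $y$). By exhaustive search, a circuit for this hypothesis can be built in time $2^{O(k)}\poly(n)$.

Let $h\in\cH_n$ be the target and let $x\sim D$. Then $x_1,\ldots,x_{2m}$ are independent with law $D$, and $i$ is independent of them. The labeling $y$ exists and is determined by the sequence. Hence the expected error is $1/m$ times the expected number of positions where $y$ differs from $h$.

Condition on the multiset of the $2m$ points, so that only their order is random. If a fixed labeling is wrong on more than $m/200$ of the points, then all its mistakes fall in the second half with probability at most $2^{-m/200}$. The expected error is therefore at most
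\[\frac1{200}+(2eK)^r\,2^{-Kr/200}\le\frac1{100}\]
when $K$ is large enough. By Markov's inequality the error is at most $1/10$ with probability at least $9/10$. Theorem \ref{thm:boost} gives the first claim.

For bounded $k$ we use the reduction of \citet{hklm22}. Draw the $M=\poly(1/\varepsilon)$ points that the learner above needs, and discard their labels. List the labelings that avoid $w$ by extending them one point at a time. Every intermediate list has polynomial size, so this takes polynomial time. Run the learner on each labeling. One of them is the labeling by a best hypothesis $h\in\cH_n$, and with probability $1-\varepsilon$ that run returns a circuit that disagrees with $h$ on mass at most $\varepsilon$. Output the circuit that does best on $\poly(1/\varepsilon)$ fresh examples, and rescale $\varepsilon$.
\end{proof}

\section{Proof of Theorem \ref{thm:sep}}
\label{sec:sep}

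We first construct witnesses for single functions that reveal nothing about those functions.

\begin{definition}
A \textbf{hidden witness on $d=d(\nu)$ points} consists of two polynomial-time algorithms. The randomized algorithm $\Tag$ maps $f\in\cF_\nu$ to a string $\tau$. The deterministic algorithm $W$ maps any string $\tau$ and any $z_1,\ldots,z_d\in\bits^\nu$ to an element of $\bits^d$. Call $\tau$ \textbf{correct for $f$} if
\[W(\tau,z_1,\ldots,z_d)\ne\big(f(z_1),\ldots,f(z_d)\big)\quad\text{for all }z_1,\ldots,z_d.\]
We require, for all sequences $f_\nu,f'_\nu\in\cF_\nu$, that $\Tag(f_\nu)$ is correct for $f_\nu$ except with negligible probability, and that $\Tag(f_\nu)$ and $\Tag(f'_\nu)$ are indistinguishable.
\end{definition}

\begin{lemma}
\label{lem:hidden}
(a) Under LWE there is a hidden witness on $\nu$ points. (b) Under LWE and exponential DDH there is a hidden witness on $d$ points for every $d$, computable in time $\poly(\nu)$, with $d=\omega(\log\nu)$ and $d\le\nu$. The length of its tags is bounded by a polynomial that does not depend on $d$.
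\end{lemma}

\begin{proof}
The algorithm $W$ will make a guess at each $f(z_j)$ and output the opposite bits. It is enough that, on every tuple, at least one guess is right. There are too many tuples for a union bound. We therefore arrange that the success of a guess is guaranteed by a short digest of the tuple.

\emph{The common part.} The algorithm $\Tag$ starts by computing $(\pi,\sigma)\leftarrow\Enc(f)$ as in Theorem \ref{thm:fhe}. Put $q=16\ell$, and obtain $s\in\{0,\ldots,q-1\}^\ell$ by rounding $q\sigma$ modulo $q$. For a tuple $z_1,\ldots,z_d$ write $c_j=\Eval(\pi,z_j)$ and $c=(c_1,\ldots,c_d)\in\bits^{d\ell}$. Rounding adds an error of at most $\ell/(2q)=1/32$, so
\begin{equation}
\label{eq:dec}
\big\|\langle s,c_j\rangle/q-f(z_j)/2\big\|\le 1/8 .
\end{equation}
Besides $\pi$, the tag will describe efficiently computable maps $e_1,\ldots,e_d\colon\bits^{d\ell}\to\mathbb{Q}/\Z$. The $j$th output bit of $W$ is $1$ if $\|e_j(c)\|<1/4$, and $0$ otherwise.

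The analysis uses a digest map $u\colon\bits^{d\ell}\to U$. Say that $j$ is \emph{good} for $u_0\in U$ if
\begin{equation}
\label{eq:good}
\big\|e_j(c)-\langle s,c_j\rangle/q\big\|<1/8\quad\text{for all $c$ with }u(c)=u_0 .
\end{equation}
If $j$ is good for $u(c)$, then \eqref{eq:dec} and \eqref{eq:good} give $\|e_j(c)-f(z_j)/2\|<1/4$, so the $j$th output bit is $1-f(z_j)$. Thus the tag is correct provided that every $u_0\in U$ has a good index.

\emph{Part (a).} Let $d=\nu$, $\lambda=\lfloor\sqrt\nu\rfloor$ and $Q=64\lambda d\ell$. Let $S_j\in\Z^{d\ell}$ have the rounding of $Qs/q$ in its $j$th block of $\ell$ entries, and zeros elsewhere. Choose uniform $A\in\Z_Q^{\lambda\times d\ell}$, $t_j\in\Z_Q^\lambda$ and $\rho_j\in\Z_Q$, and LWE noise vectors $\eta_j$, all independently. Put
\[M_j=t_jA+\eta_j+S_j \bmod Q,\qquad e_j(c)=\frac{\langle M_j,c\rangle+\rho_j}{Q},\qquad u(c)=Ac\in\Z_Q^\lambda .\]
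The tag consists of $\pi$ and all $M_j,\rho_j$. Modulo $1$, the difference $e_j(c)-\langle s,c_j\rangle/q$ equals $(\langle t_j,u(c)\rangle+\rho_j)/Q$ plus an error of absolute value at most $(\lambda d\ell+\ell/2)/Q\le1/32$. So $j$ is good for $u_0$ whenever
\[\big\|(\langle t_j,u_0\rangle+\rho_j)/Q\big\|\le1/16 .\]
Fix everything but the $\rho_j$. For each $u_0$, these $d$ events are independent and have probability at least $1/16$. The tag is therefore incorrect with probability at most $Q^\lambda(15/16)^\nu$, which is negligible.

By LWE and a hybrid argument over $j$, the vectors $M_j$ are indistinguishable from uniform, even given $\pi$ and $s$. Once they are replaced by uniform vectors, the tag depends on $f$ only through $\pi$. Theorem \ref{thm:fhe} now shows that tags of different functions are indistinguishable.

\emph{Part (b).} Let $\lambda=\lfloor d/100\rfloor$, and generate a group $\langle g\rangle$ of order $p\in(2^{\lambda-1},2^\lambda]$. Let $V$ be the least power of two with $V\ge q\ell$. Since $\lambda=\omega(\log\nu)$, we have $p>3V$ for large $\nu$. This time let $S_j$ have $s$ itself in its $j$th block, and zeros elsewhere. Choose uniform $\alpha\in\Z_p^{d\ell}$ and $t_1,\ldots,t_d\in\Z_p$, and put
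\[M_{j,i}=g^{\,t_j\alpha_i+S_{j,i}}\quad(j\in[d],\ i\in[d\ell]),\qquad u(c)=\langle\alpha,c\rangle\in\Z_p .\]
Let $E_j(c)$ be the product of the $M_{j,i}$ over all positions $i$ where $c$ has a $1$. Then
\[E_j(c)=g^{\,t_ju(c)+v_j},\qquad\text{where } v_j=\langle s,c_j\rangle\in\{0,\ldots,V-1\}.\]
For each $j$, choose a uniform $\rho_j\in\Z_q$ and a hash function $\chi_j$ from a pairwise independent family that maps encodings of group elements to $\{0,\ldots,8V-1\}$. These choices are independent. An element is \emph{$j$-marked} if $\chi_j$ maps it to $0$. Let $\Delta_j(E)$ be the least $i\in\{0,\ldots,3V-1\}$ such that $Eg^i$ is $j$-marked, or $0$ if there is none. Put
\[e_j(c)=\big(\rho_j-\Delta_j(E_j(c))\big)/q .\]
The tag consists of $\pi$, the group, and all $M_{j,i},\chi_j,\rho_j$. Since $d\le\nu$ and $V\le\poly(\nu)$, its length and the running time of $W$ are bounded by fixed polynomials.

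Fix everything but the $\chi_j$ and $\rho_j$, and fix $u_0\in\Z_p$. Consider the $3V$ distinct elements $g^{t_ju_0+i}$ with $0\le i<3V$. Suppose that none of the first $V$ is $j$-marked, but one of the other $2V$ is. By pairwise independence and inclusion--exclusion, this has probability at least
\[\frac{2V}{8V}-\binom{2V}{2}\frac1{(8V)^2}-\frac{V}{8V}\ge\frac3{32}.\]
Let $\Delta$ be the least marked $i$. Then $\Delta_j(g^{t_ju_0+v})=\Delta-v$ for all $0\le v<V$. Hence
\[e_j(c)-\langle s,c_j\rangle/q=(\rho_j-\Delta)/q\quad\text{for all $c$ with }u(c)=u_0 .\]
With probability at least $1/8$ over $\rho_j$, the right-hand side is at distance less than $1/8$ from an integer. So $j$ is good for $u_0$ with probability at least $3/256>1/100$, independently for different $j$. The tag is incorrect with probability at most $2^\lambda e^{-d/100}\le(2/e)^{d/100}$. This is negligible because $d=\omega(\log\nu)$.

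Finally, replace the entries of the matrix $(g^{t_j\alpha_i})$ by uniform group elements, one at a time. Each step is an instance of DDH: given $g^{t_j}$ and $g^{\alpha_i}$, one can choose the remaining exponents and compute all the other entries. A circuit of size $\poly(\nu)$ has size at most $2^{\delta\lambda}$ for large $\nu$, so its total advantage is at most $d^2\ell\,2^{-\delta\lambda}$, which is negligible. After the replacement the tag depends on $f$ only through $\pi$, and we conclude as in part (a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sep}]
Fix an integer $a$ such that, for large $\nu$, the tags of Lemma \ref{lem:hidden} can be padded to length $\nu^a-\nu$. In case (a), also take $a\ge1/\gamma$ and let $d=\nu$. In case (b), let $d=\min\{\nu,k(\nu^a)\}$, which is $\omega(\log\nu)$. In both cases we have a hidden witness on $d\le k(\nu^a)$ points.

For $n=\nu^a$ with $\nu$ large, write the points of $\bits^n$ as pairs $(\tau',z)$ with $z\in\bits^\nu$. Define
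\[h_{\tau,f}(\tau',z)=\begin{cases}f(z)&\text{if }\tau'=\tau,\\0&\text{otherwise.}\end{cases}\]
Let $\cH_n$ consist of the zero function and of all $h_{\tau,f}$ such that $f\in\cF_\nu$ and $\tau$ is correct for $f$. For all other $n$, let $\cH_n$ contain only the zero function. These functions have polynomial-size circuits, and membership in $\cH_n$ is decidable by exhaustive search.

We now give an efficient $k$-witness. If $n$ is not of the above form, or if two of the $k+1$ points have different first components, output all ones. No hypothesis realizes this labeling. Otherwise the points are $(\tau,z_1),\ldots,(\tau,z_{k+1})$. Output $W(\tau,z_1,\ldots,z_d)$ followed by $k+1-d\ge1$ ones. The last bit rules out the zero function and all hypotheses with another tag. The first $d$ bits rule out every $h_{\tau,f}\in\cH_n$, since $\tau$ is correct for $f$.

It remains to show that $\cH$ is hard. Let $L$ be a polynomial-time algorithm with membership queries. For any $f$ and $\tau$, consider the following experiment. Run $L$ on examples $((\tau,z),f(z))$ with uniform $z$, and answer its queries according to $h_{\tau,f}$. Then draw a fresh $z$, and \emph{succeed} if the output circuit maps $(\tau,z)$ to $f(z)$.

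Let $f_K$ be a pseudorandom function with a random key $K$ that reads only the first $\lfloor\nu^c\rfloor$ input bits, where $c>0$ is small enough that $f_K\in\cF_\nu$. We compare three experiments:
\begin{enumerate}
\item $f=f_K$ and $\tau\leftarrow\Tag(f_K)$;
\item $f=f_K$ and $\tau$ is a tag for the zero function;
\item $f$ is a uniformly random function of those input bits, and $\tau$ is a tag for the zero function.
\end{enumerate}
The success probabilities in the first two differ negligibly. Otherwise, fixing the best key for each $\nu$ would give circuits that distinguish tags. Those in the last two differ negligibly by pseudorandomness. In the third, the success probability is at most $1/2$ plus a negligible amount, since $L$ has almost certainly not seen the tested value of $f$.

In the first experiment the target $h_{\tau,f}$ lies in $\cH_n$ except with negligible probability. So $L$ cannot have expected error at most $1/2-1/\poly(n)$ for all targets in $\cH_n$ and all distributions. In particular, $\cH$ is not efficiently learnable.
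\end{proof}

\section{Proof of Theorem \ref{thm:owf}}
\label{sec:owf}

The following setup is used here and in Section \ref{sec:oracle}. Let $w$ be a $k$-witness and $r=k+1$. Extend $w$ to all $r$-tuples of points. If the points are distinct, sort them, apply $w$, and return the labels to the original order. If a point is repeated, output a labeling that gives two of its copies different labels. The output is never realizable.

Let $B$ be the least power of two with $B\ge100r$, and let $m=rB$. Arrange a sample of size $m$ in $r$ rows, as $(x_{j,i},y_{j,i})$ with $j\in[r]$ and $i\in[B]$. A \emph{selection} $T\in[B]^r$ picks one position in each row. Write $x_T$ and $y_T$ for the selected points and labels. Call $T$ a \emph{hit} if $y_T=w(x_T)$. A realizable sample has no hits. For fixed points, put
\[N(y)=2^r\Pr_T[T\text{ is a hit}],\]
where $T$ is uniform. Let $a(T,T')$ be the number of rows in which $T$ and $T'$ agree.

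\begin{lemma}
\label{lem:moment}
Fix any points and any map $w$ from $r$-tuples of points to $\bits^r$. Let $y$ be uniform. Then, for all $T$ and $T'$,
\begin{equation}
\label{eq:pair}
\Pr_y[T\text{ and }T'\text{ are hits}]\le2^{-2r+a(T,T')} .
\end{equation}
Moreover, $\E N=1$ and $\mathrm{Var}\,N\le0.011$. For independent uniform $T,T'$ we have $\E\,4^{a(T,T')}\le2$.
\end{lemma}
\begin{proof}
A hit prescribes $r$ labels, so $\E N=1$. Two hits prescribe the labels at $2r-a(T,T')$ positions, possibly inconsistently, which gives \eqref{eq:pair}. Therefore $\E N^2\le\E\,2^{a(T,T')}=(1+1/B)^r\le e^{0.01}\le1.011$. In the same way, $\E\,4^{a(T,T')}=(1+3/B)^r\le2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:owf}]
We plant a hit in a random labeling and ask the inverter to find one. The idea that a statistically invisible planted solution gives a one-way function is familiar from planted cliques \citep{jp00}.

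Given the points $x=(x_{j,i})$, construct a circuit $C_x$ as follows. Its input is a selection $T$ and a string $y'\in\bits^m$. Its output is $y'$ with the selected positions overwritten by $w(x_T)$. This circuit can be built in polynomial time, since $w$ is efficient. Its range is the set of labelings that have a hit. On a uniform input it outputs $y$ with probability
\[\Pr_T[T\text{ is a hit for }y]\cdot2^{-(m-r)}=N(y)\,2^{-m}.\]
By Lemma \ref{lem:moment}, the statistical distance between this distribution and the uniform one is $\frac12\E|N-1|\le\frac12\sqrt{0.011}<0.06$.

On a sample $(x,y)$, our refuter runs the inverter on $C_x$ and $y$. It rejects if and only if the inverter returns a true preimage. A realizable sample is never rejected, because its labeling has no preimage. For every $x$, uniform labels are rejected with probability at least $0.9-0.06>2/3$. Theorem \ref{thm:refute} completes the proof.
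\end{proof}

\section{Proof of Theorem \ref{thm:oracle}}
\label{sec:oracle}

In the presence of one-way functions, hits may be hard to find. We show that one can still tell whether they exist. A randomly labeled sample has many hits that rely on disjoint parts of the oracle, and the largest number of such hits is concentrated. We use the version of Talagrand's inequality for permutations.

\begin{theorem}[\citealp{mcdiarmid02}]
\label{thm:conc}
There is an absolute constant $\kappa>0$ with the following property. Let $Z\ge0$ be an integer-valued function of finitely many independent uniform bijections between finite sets. Suppose that exchanging two values of one bijection changes $Z$ by at most $c$. Suppose also that whenever $Z=j$, there are at most $qj$ arguments of the bijections whose values force $Z\ge j$. If $M$ is a median of $Z$, then for all $u>0$,
\[\Pr[|Z-M|\ge u]\le4\exp\left(-\frac{\kappa u^2}{c^2q(M+u)}\right).\]
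\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
The oracle has a random part $\Pi$ and a fixed part $\Gamma$.

\emph{The random part.} For every $l\ge1$, choose independent uniform permutations $G_l$ and $F_b$, for $b\in\bits^l$, of the set $\bits^l$. The oracle $\Pi$ answers three kinds of queries:
\[\mathsf{gen}(s)=G_l(s),\qquad\mathsf{enc}(b,v)=F_b(v),\qquad\mathsf{dec}(s,v)=\big(G_l(s),F_{G_l(s)}^{-1}(v)\big).\]
This is the ideal trapdoor permutation. It is secure against all adversaries that make polynomially many queries, whatever their computational power \citep{ggkt05}. Hence, for any $\Gamma$ fixed in advance, trapdoor permutations exist relative to $(\Gamma,\Pi)$ with probability $1$.

A \emph{position} is a pair consisting of one of the permutations and one of its arguments. Each query \emph{reveals} the values at one or two positions. These values can be read off from the query and its answer, and they determine the answer.

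\emph{Disjoint hits.} A $k$-witness gives a $k'$-witness for every $k'\ge k$, by ignoring the extra points. So it is enough to consider the countably many pairs of a polynomial $k$ and a clocked polynomial-time oracle machine $w$ with $r=k+1$ output bits. Fix such a pair. Extend $w$ to all tuples, and define $m$, selections and hits, as in Section \ref{sec:owf}. Let $q\ge1$ be a polynomial bound on the number of positions revealed in one run of $w$.

Let $S=(x,y)$ be a sample of size $m$, let $C$ be a set of positions with given values, and let $t\ge1$. For $\Pi$ that agrees with $C$, let $Q_T$ be the set of positions revealed when $w$ runs on $x_T$, and let $P_T=Q_T\setminus C$. Define $Z$ as the largest $j\le t$ for which there are hits $T_1,\ldots,T_j$, not necessarily distinct, such that $P_{T_1},\ldots,P_{T_j}$ are pairwise disjoint. Thus $Z=0$ exactly when there are no hits.

\emph{The fixed part.} A query to $\Gamma$ encodes $(w,k,S,C,t)$ and is padded to be longer than the running time of $w$ on tuples from $S$. The answer is $1$ if
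\[\Pr_{\Pi}[Z=t\mid\Pi\text{ agrees with }C]\ \ge\ \Pr_{\Pi}[Z=0\mid\Pi\text{ agrees with }C],\]
and $0$ otherwise. Malformed queries receive the answer $0$. The machine $w$ may itself query $\Gamma$, but only on shorter strings. So $\Gamma$ is well defined by induction on length, and it does not depend on the actual choice of $\Pi$.

\emph{The refuter.} Put $t=Kq(n+1)m$, for a large constant $K$, and $R=(800t^2q^3)^2$. Given $S$, the refuter runs $w$ on $x_T$ for $R$ independent uniform selections $T$. It lets $C$ be the set of all revealed positions, with their values. It rejects if $\Gamma$ answers $1$ on $(w,k,S,C,t)$. This takes polynomial time. We say that the refuter is \emph{misled} if it rejects while $Z=0$, or does not reject while $Z=t$.

\emph{Step 1: the refuter is rarely misled, on any sample.} Fix $S$ and the coins of the refuter, and let $\Pi$ be random. Condition on the resulting $C$. This is the same as conditioning on agreement with $C$, because the revealed values determine the run. The unrevealed parts of the permutations are then independent uniform bijections, and $Z$ depends on finitely many of them.

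Exchanging the values at two positions outside $C$ does not affect any run of $w$ that reveals neither position. It therefore affects at most two members of a family of hits with disjoint sets $P_T$. So it lowers $Z$ by at most $2$, and by symmetry it raises $Z$ by at most $2$. If $Z=j$, then the values on $P_{T_1}\cup\cdots\cup P_{T_j}$, which has at most $qj$ elements, force $Z\ge j$. Theorem \ref{thm:conc} applies with $c=2$. A median of $Z$ lies in $[0,t]$, so one of $0$ and $t$ is at distance at least $t/2$ from it. Hence
\[\min\big\{\Pr[Z=0\mid C],\ \Pr[Z=t\mid C]\big\}\le\eta:=4\exp\left(-\frac{\kappa t}{24q}\right).\]
By the definition of $\Gamma$, the left-hand side is the conditional probability of being misled.

Now average over the coins and apply Markov's inequality. For each $S$, the oracles $\Pi$ for which the refuter is misled with probability above $0.1$ have measure at most $10\eta$. There are $2^{(n+1)m}$ samples, and $10\eta\,2^{(n+1)m}\le2^{-n}$ if $K$ is large enough. By the Borel--Cantelli lemma, almost every $\Pi$ has the following property:
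\begin{equation}
\label{eq:misled}
\text{for all large $n$ and all $S$, the refuter is misled with probability at most }0.1 .
\end{equation}

\emph{Step 2: random labels give $Z=t$.} This time fix any $\Pi$ and any points $x$, and let the labels $y$ and the coins be random. Note that $C$ is independent of $y$. For a position $z$, put
\[p_z=\Pr_T[z\in Q_T],\qquad N_z=2^r\Pr_T[T\text{ is a hit and }z\in P_T].\]
We have $\sum_zp_z\le q$. For independent uniform $T,T'$, let $X=|P_T\cap P_{T'}|$. Then $X\le q$. Averaging over $C$ as well, and using $p(1-p)^R\le1/R$, we get
\[\E X=\sum_zp_z^2(1-p_z)^R\le q/R .\]
By \eqref{eq:pair}, the Cauchy--Schwarz inequality and Lemma \ref{lem:moment},
\[\E\sum_zN_z^2\le\E\big[2^{a(T,T')}X\big]\le\sqrt{\E\,4^{a(T,T')}\cdot\E X^2}\le\sqrt{2q^2/R}\le\frac{2q}{\sqrt R}.\]
By Markov's inequality, the probability that $N_z\ge1/(2tq)$ for some $z$ is at most $8t^2q^3/\sqrt R=0.01$. By Chebyshev's inequality and Lemma \ref{lem:moment}, the probability that $N<1/2$ is at most $0.044$.

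Suppose that neither event occurs. We choose hits greedily. If fewer than $t$ have been chosen, their sets $P_T$ cover fewer than $tq$ positions. The hits $T$ for which $P_T$ contains one of these positions contribute less than $tq\cdot1/(2tq)=1/2$ to $N$. So there is a further hit whose set $P_T$ avoids all of them. It follows that $Z=t$ with probability at least $0.94$.

\emph{Step 3: witnesses give learners.} Almost every $\Pi$ satisfies \eqref{eq:misled} for all pairs $(k,w)$ simultaneously. Take such a $\Pi$, and let $\cH$ be any class for which $w$, with oracle $(\Gamma,\Pi)$, is a $k$-witness. Let $n$ be large. A realizable sample has $Z=0$, so it is rejected with probability at most $0.1$. For any points, uniform labels are rejected with probability at least $0.94-0.1$, by Step 2. Theorem \ref{thm:refute} gives an efficient learner for all large $n$. On the finitely many other lengths the learner memorizes its examples.

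\emph{Step 4: learners give witnesses.} We take the coins from the oracle, as in \citet{bg81}. Fix a clocked polynomial-time oracle algorithm, regarded as a learner. The sampling procedure of Section \ref{sec:easy} finds a labeling with $\err(y)\ge1/5$ on all tuples of $n$-bit points at once, except with probability $2^{-n}$ over its coins. This statement does not refer to any hypothesis class. Let $l=\poly(n)$ exceed the running time of the procedure, and use $G_l(0^l)$ as its coins. This string is uniform and independent of all permutations that the procedure can query. By the Borel--Cantelli lemma, for almost every $\Pi$ the resulting deterministic procedure succeeds for all large $n$, and this holds for all of the countably many learners at once. The procedure is then a witness, for large $n$, for every class that the learner learns. On the finitely many other lengths we take $k(n)=2^n$, so that there are no tuples to label.

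Thus $(\Gamma,\Pi)$ has all the required properties for almost every $\Pi$.
\end{proof}

\end{document}
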